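# Rank-by-rank algorithms for bi-criteria scheduling with multiplicative machine assignment costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider scheduling on $m$ identical machines, where assigning job $j$ to machine $i$ costs $a_i\times c_j$. The total completion time is minimized by sorting the jobs into ranks of $m$ jobs and giving every machine one job of each rank. We ask how small the maximum machine cost can be kept if each rank must be assigned before the costs in later ranks are seen. The benchmark is the best schedule with the same ranks, which is the lexicographic optimum when the processing times are distinct. We show that the best possible ratio is $\Theta(\log\log m)$. The upper bound is attained by a deterministic heuristic that runs in $O(n\log n)$ time for $n$ jobs, and the lower bound holds for all randomized algorithms. The greedy rule proposed earlier for this problem has ratio at least $m$. For the $\ell_q$-norm of the machine costs, the best possible ratio is $\Theta(\min\{q,\log\log m\})$.

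**Keywords:** Bi-criteria scheduling; Maximum machine cost; Total completion time; Online algorithms; Heuristics

## 1. Introduction

Customers judge a schedule by its completion times. The plants or service providers that do the work also care about the costs they have to bear. Lee et al. (2014) combined the two views in the problem LEX$(\sum C_j, MMC)$, which asks for the smallest maximum machine cost among the schedules with minimum total completion time. Such schedules are built in layers, called ranks. The jobs are sorted by processing time and cut into groups of $m$, and each machine receives one job from each group.

Heuristics H1 and H3 of Lee et al. have a feature that their analysis does not discuss: they assign each rank without looking at the costs in later ranks. We call such algorithms *rank-by-rank*. They are the only option when costs become known at dispatch. In a clinic, for example, the length of each appointment is booked in advance, while the cost of a case may be known only at intake.

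For machine-independent costs, H1 has ratio $2-1/m$. For multiplicative costs $c_{ij}=a_i\times c_j$, Lee et al. showed that H3 has no constant ratio, and they obtained a constant only for the case of a single inefficient machine. Is this a defect of H3, or of every rank-by-rank algorithm? How well can the best such algorithm do? To our knowledge, these questions have not been asked before.

Two streams of research are related to them. The first is offline. Leung et al. (2012) introduced the lexicographic problems, and Li (2026a) gave an approximation scheme for makespan and total machine cost. When no two ranks share a processing time, the ranks are the bags of scheduling with bag constraints. That problem has approximation schemes on identical machines (Das & Wiese, 2017; Grage et al., 2019), and Li (2026b) gave a scheme for LEX$(\sum C_j,MMC)$ with additive costs and arbitrary processing times. Lee et al. also list a ratio of $(1,2)$ for the rounding method of Shmoys and Tardos (1993). That method needs all costs in advance, and it does not by itself keep the jobs of a rank on different machines.

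The second stream is online load balancing. Without ranks, multiplicative costs correspond to uniformly related machines. Constant ratios are known there for the maximum load (Aspnes et al., 1997; Berman et al., 2000) and for every $\ell_q$-norm (Im et al., 2018). For unrelated machines the ratios are $\Theta(\log m)$ (Aspnes et al., 1997; Azar et al., 1995) and $O(q)$ (Awerbuch et al., 1995; Caragiannis, 2008). The upper bounds for unrelated machines carry over to ranks, so $O(\log m)$ is the best rank-by-rank guarantee that we can derive from earlier work. The algorithms for related machines do not carry over, because they assume that an expensive machine can be left idle.

In this paper we determine the best ratio up to a constant factor, measured against the best schedule with the same ranks. It is $\Theta(\log\log m)$ for the maximum machine cost and $\Theta(\min\{q,\log\log m\})$ for the $\ell_q$-norm of the machine costs. Thus minimizing the total completion time rules out the constant ratios of related machines. On the other hand, the guarantee inherited from unrelated machines can be improved exponentially, at the running time of H3.

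Several of our tools are borrowed. Exponential weights and doubling follow Aspnes et al. (1997). Grouping machines by rate, and measuring a solution by one term for group averages and one for single jobs, follow Im et al. (2018). The halving adversary is due to Azar et al. (1995). Groups of related machines are also used to imitate assignment restrictions, by means of the objective rather than ranks, in *Online load balancing under symmetric norms* (2026). Our main new steps are a decomposition of the machines into independent blocks with $O(\log m)$ rounded rates each, and the use of ranks to confine jobs to an interval of rates.

Section 2 defines the problem. Section 3 treats the maximum machine cost and Section 4 the other norms. Section 5 proves the lower bound, and Section 6 concludes.

## 2. Problem description

There are $n$ jobs and $m\ge2$ identical machines. Job $j$ has processing time $p_j>0$ and cost parameter $c_j\ge0$, called its *cost*. Machine $i$ has *rate* $a_i$, where $1=a_1\le\dots\le a_m$. Let $V_i$ be the sum of the $c_j$ over the jobs on machine $i$. The cost of the machine is $Z_i=a_iV_i$. For $1\le q\le\infty$, let
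$$MC_q=\|(Z_1,\dots,Z_m)\|_q .$$
Then $MC_1$ is the total machine cost $TMC$, and $MC_\infty$ is the maximum machine cost $MMC$.

By adding jobs of zero length and zero cost, we may assume that $n=km$. We sort the jobs in nondecreasing order of processing time, with ties broken in a fixed way, and cut the list into ranks $R_1,\dots,R_k$ of $m$ jobs each. In a *rank schedule*, each machine processes one job of each rank, in the order of the ranks. Every rank schedule minimizes $\sum C_j$. The ranks are *unique* if no processing time occurs in two of them. In that case every schedule that minimizes $\sum C_j$ has the assignment of a rank schedule (Eck & Pinedo, 1993).

A *rank-by-rank algorithm* knows the rates and the processing times. For $r=1,\dots,k$, it learns the costs in $R_r$ and then assigns $R_r$ irrevocably. Let $MC_q^*$ be the minimum of $MC_q$ over all rank schedules. The algorithm has *ratio* $\beta$ if $MC_q\le\beta\,MC_q^*$ on every instance, in expectation if it is randomized. For unique ranks it is then a $(1,\beta)$-approximation for LEX$(\sum C_j,MC_q)$: it is optimal for the first objective and within a factor $\beta$ for the second. Appendix A shows that with ties between ranks, no bounded ratio against the lexicographic optimum is possible.

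Logarithms are to base 2 unless indicated, and running times count arithmetic operations. We write
$$D=\min\{\text{number of distinct rates},\ 1+\log a_m,\ 1+\log_{4/3}m\}.$$

## 3. Total completion time and maximum machine cost

### 3.1. The greedy rule

Heuristic H3, as Lee et al. describe it in words, takes the jobs of a rank in nonincreasing order of cost. It gives each job to the machine, among those still free in that rank, whose resulting cost $a_i(V_i+c_j)$ is smallest. They noted a lower bound of order $\log m$, and they obtained an unbounded ratio from ties between ranks. The rule is poor even without ties.

**Theorem 1.** *The ratio of H3 for $MMC$ is at least $m$, even with distinct processing times.*

**Proof.** Let $b>2m$, $a_i=b^{i-1}$ and $p_j=j$. The ranks are $F_1,F_1',F_2,F_2',\dots,F_{m-1}',F_m$, defined as follows.

- $F_t$ has $t$ jobs of cost $1/a_t$, and its other jobs have cost zero.
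- $F'_t$ has $t-1$ jobs of cost $1/a_{t+1}$, one further job of each of the costs $1/a_{t+1},\dots,1/a_m$, and one job of cost zero.

If the $i$th most costly job of every rank goes to machine $i$, then machine $i$ pays 1 in $F_i$ and at most $1/b$ in every other rank. Hence $MMC^*\le1+2m/b$.

We claim that just before H3 assigns $F_t$, each machine $i\ge t$ has cost exactly $t-1$, and each machine $i<t$ has cost $i$ plus at most $1/b$ per rank assigned so far. This holds for $t=1$.

A positive job of $F_t$ would bring a machine $i<t$ to less than $t$, machine $t$ to exactly $t$, and any other machine to more than $t$. So these jobs go to machines $1,\dots,t$. For the same reason, the first $t-1$ jobs of $F'_t$ go to machines $1,\dots,t-1$. Then, for $i=t+1,\dots,m$, the job of cost $1/a_i$ brings machine $i$ to exactly $t$ and any other free machine to more than $t$. It therefore goes to machine $i$, and machine $t$ receives the zero job. This proves the claim for $t+1$.

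After $F_m$, machine $m$ has cost $m$. Letting $b\to\infty$ completes the proof. □

### 3.2. Classes and blocks

The results of this subsection hold for all $1\le q\le\infty$. Expressions of the form $(\sum x^q)^{1/q}$ are read as maxima when $q=\infty$.

*Class* $g$ consists of the $m_g$ machines with $2^g\le a_i<2^{g+1}$. Empty classes are ignored. A *class assignment* gives exactly $m_g$ jobs of each rank to class $g$. A job $j$ in class $g$ has *charge* $z_j=2^gc_j$. Let $L_g$ be the total charge in class $g$ divided by $m_g$, and put
$$\Lambda=\Big(\sum_g m_gL_g^q\Big)^{1/q},\qquad \Gamma=\Big(\sum_j z_j^q\Big)^{1/q}.$$

Inside each class we use the rule of H1. The jobs that the class receives from a rank, in nonincreasing order of cost, go to its machines in nondecreasing order of their current $V_i$.

**Lemma 1.** *The class assignment induced by a rank schedule satisfies $\Lambda,\Gamma\le MC_q$. Conversely, applying H1 inside the classes of a class assignment gives a rank schedule with $MC_q\le2(\Lambda+\Gamma)$.*

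**Proof.** We have $\Lambda\le MC_q$ by convexity. We have $\Gamma\le MC_q$ because the charges on machine $i$ sum to at most $Z_i$.

For the converse we refine Lemma 1 of Lee et al. Let $\mu_i$ be the largest cost of a job on machine $i$. We claim that $V_i-V_h\le\mu_i$ at all times, for any machines $i,h$ of one class. If $i$ receives a job no more costly than that of $h$, the difference does not grow. Otherwise $V_i\le V_h$ held before the rank, so the new difference is at most the cost of the new job on $i$.

Averaging over $h$ in class $g$ gives $Z_i\le2^{g+1}V_i\le2(L_g+2^g\mu_i)$. The bound follows from the triangle inequality. □

There may be as many as $m$ classes, so we split them further. Call class $g$ *terminal* if
$$m_h\le(4/3)^{h-g}m_g\quad\text{for all }h>g.\tag{1}$$
The last class is terminal. Cutting the list of classes after every terminal class divides it into *blocks*.

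**Lemma 2.** *Every block has at most $D$ classes.*

**Proof.** The first two bounds in the definition of $D$ hold for the total number of classes. Let $f$ be the first class of a block, and let $g\ge f$ maximize $(3/4)^gm_g$. Then $g$ is terminal, and $(3/4)^gm\ge(3/4)^gm_g\ge(3/4)^f$. Hence $g-f\le\log_{4/3}m$. □

Sort each rank in nonincreasing order of cost. If block $K$ consists of machines $u+1,\dots,v$, then the jobs in positions $u+1,\dots,v$ of each rank are the *jobs of $K$*. A class assignment is *aligned* if it gives the jobs of every block to classes of that block. The next lemma shows that little is lost by this rigid rule.

**Lemma 3.** *There is an aligned class assignment with $\Lambda\le4MC_q^*$ and $\Gamma\le2MC_q^*$.*

**Proof.** Fix an optimal rank schedule $\sigma$, with charges $z_j^*$ and class averages $L_h^*$. We construct the assignment for each block separately, always starting from $\sigma$. Let $K$ consist of machines $u+1,\dots,v$, and let $g$ be its terminal class.

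In each rank, $\sigma$ puts $m-u$ jobs on machines $u+1,\dots,m$. Replace the $t$th most costly of them by the job in position $u+t$, for $t=1,\dots,m-u$. No job is replaced by a more costly one.

A job of $K$ that now lies in a class of $K$ other than $g$ is *settled*, and it stays in that class. The other jobs of $K$ are *loose*, and they lie in classes $h\ge g$. At most $v-u-m_g$ jobs of the rank are settled, so at least $m_g$ are loose. Give the $m_g$ most costly loose jobs to class $g$. Use the remaining loose jobs to fill the vacancies in the other classes of $K$.

*The bound on $\Gamma$.* Suppose that a job $j$ of $K$ replaced a job $j'$ that $\sigma$ has in class $h$. Then $c_j\le c_{j'}$, and $j$ ends in a class no higher than $\min\{g,h\}$. Hence
$$z_j\le2^{-\max\{h-g,0\}}z^*_{j'}.$$
A given $j'$ is replaced at most once for the block containing class $h$, at most once for each earlier block, and never for a later block. The values $\max\{h-g,0\}$ for these blocks are distinct. For finite $q$, therefore,
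$$\Gamma^q\le\sum_{t\ge0}2^{-tq}\sum_{j'}(z^*_{j'})^q\le2(MC^*_q)^q.$$
For $q=\infty$ we have $\Gamma\le MC_q^*$ directly.

*The bound on $\Lambda$.* The settled jobs contribute at most $L_f^*$ to $L_f$. Let $E_f$ be the contribution of the loose jobs. Over all ranks, the loose jobs of $K$ have total cost at most
$$X=\sum_{h\ge g}m_h2^{-h}L_h^*.$$
Put $\xi=2^gX/m_g$. Then $\sum_{f\in K}m_fE_f\le m_g\xi$, and in particular $E_g\le\xi$.

A loose job given to a class $f<g$ costs at most the average of the $m_g$ jobs that class $g$ receives in the same rank. Class $f$ receives at most $m_f$ such jobs per rank, so their total cost is at most $m_fX/m_g$. Hence $E_f\le\xi$ as well. These bounds give
$$\Big(\sum_{f\in K}m_fE_f^q\Big)^{1/q}\le m_g^{1/q}\xi .$$

Let $y_h=m_h^{1/q}L_h^*$, with $y_h=0$ for empty classes. By (1),
$$m_g^{1/q}\xi=\sum_{h\ge g}2^{g-h}\Big(\frac{m_h}{m_g}\Big)^{1-1/q}y_h\le\sum_{t\ge0}\Big(\frac23\Big)^ty_{g+t}.$$
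By the triangle inequality, the $\ell_q$-norm of the right-hand side, taken over all terminal $g$, is at most $3\|y\|_q$. Adding the settled jobs gives $\Lambda\le4\|y\|_q\le4MC_q^*$. □

Let $\Lambda_K$ and $\Gamma_K$ denote $\Lambda$ and $\Gamma$ restricted to block $K$. Let $T_K$ be the minimum of $\max\{\Lambda_K,\Gamma_K\}$ over all aligned class assignments. Lemma 3 gives
$$\|(T_K)_K\|_q\le6MC_q^*,\qquad\text{and}\qquad\max_KT_K\le4MMC^*\ \text{ if }q=\infty.\tag{2}$$

### 3.3. A fast heuristic

Now let $q=\infty$. Our heuristic treats the blocks independently. Each block keeps an estimate $T$ of $T_K$ and a weight for each of its classes. Costly jobs go to classes of low weighted rate, and the weight of a class grows with the charge that it receives.

**Heuristic RB1**

(1) Form the ranks, classes and blocks. In each block set $T:=0$ and all $w_g:=1$.

(2) For $r=1,\dots,k$, sort $R_r$ by cost and do the following in each block $K$, where $d$ is the number of classes of $K$. If all jobs of $K$ in $R_r$ have cost zero, assign them arbitrarily within $K$ instead.

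- (a) Let $\tau$ be the largest charge that arises when these jobs, in sorted order, are matched to the machines of $K$ in index order. If $T<\tau$, set $T:=\max\{2T,\tau\}$ and reset the weights to 1.
- (b) Take the jobs in sorted order. Give job $j$ to the class that minimizes $w_g2^g/m_g$ among the classes $g\in K$ that have a vacancy and satisfy $2^gc_j\le T$.
- (c) Let $x_g$ be the charge that class $g$ has just received, divided by $m_gT$. Set $w_g:=w_g(1+x_g/2)$.
- (d) If $\sum_gw_g>2d$, undo (b), set $T:=2T$, reset the weights to 1, and perform (b) and (c) again.
- (e) Apply H1 inside each class.

The analysis uses the standard argument for exponential weights, in the following form.

**Lemma 4.** *Start with $\nu$ weights equal to 1. In step $r$, choose from a finite set $\mathcal X_r\subset\mathbb R^\nu_{\ge0}$ a vector $x^r$ that minimizes $\langle w,x\rangle$, and multiply each $w_e$ by $1+x^r_e/2$. Suppose that there are vectors $\bar x^r\in\mathcal X_r$, $r=1,\dots,s$, whose sum is at most 1 in every coordinate. Then the weights sum to at most $2\nu$ after step $s$.*

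**Proof.** Let $w^r$ be the weight vector after step $r$, and let $W=\sum_ew^s_e$. Since the weights never decrease,
$$W-\nu=\tfrac12\sum_r\langle w^{r-1},x^r\rangle\le\tfrac12\sum_r\langle w^{r-1},\bar x^r\rangle\le\tfrac12\Big\langle w^s,\sum_r\bar x^r\Big\rangle\le\tfrac12W.\qquad\square$$

**Theorem 2.** *Heuristic RB1 is a rank-by-rank algorithm that runs in $O(n\log n)$ time. Its ratio for $MMC$ is at most $32\log_{3/2}(2D)+16=O(\log\log m)$.*

**Proof.** Fix a block $K$. Since $T\ge\tau$ in step (b), the $t$th job is admissible on each of the first $t$ machines of $K$. So a class is always available for it.

We claim that step (b) minimizes $\langle w,x\rangle$ among the assignments of these jobs with all charges at most $T$. This quantity equals $\frac1T\sum_jc_j\pi_{g(j)}$, where $g(j)$ is the class of job $j$ and $\pi_g=w_g2^g/m_g$.

Take a minimizer, and let $j$ be the first job on which it differs from (b). Suppose that it uses class $f$ where (b) uses class $g$. Then $\pi_g\le\pi_f$. Since every class is filled exactly, the minimizer gives some later job $j'$ to class $g$. As $c_{j'}\le c_j$, exchanging $j$ and $j'$ is admissible and does not increase the objective. Repeating this exchange proves the claim.

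A *phase* consists of the ranks that are finally assigned with one value of $T$. Because $0\le x_g\le1$, the first rank after a reset leaves every weight at most $3/2$. Thus the weights sum to at most $2d$ throughout each phase.

In any aligned assignment, one of the first $t$ jobs of $K$ in a rank goes to a class at least as high as that of the $t$th machine of $K$. Hence $\tau\le T_K$. If $T\ge T_K$, then the assignment defining $T_K$ supplies the vectors $\bar x^r$ of Lemma 4, so neither (a) nor (d) changes $T$. The last estimate is therefore at most $2T_K$. Since each change at least doubles $T$, the estimates of all phases sum to at most $4T_K$.

We have $1+x/2\ge(3/2)^x$ on $[0,1]$, so the values $x_g$ of one phase sum to at most $\log_{3/2}(2d)$. Consequently,
$$\Lambda_K\le4T_K\log_{3/2}(2d),\qquad\Gamma_K\le2T_K.$$
The ratio now follows from Lemmas 1 and 2 and from (2).

In step (b), the values $\pi_g$ are fixed and the set of classes with $2^gc_j\le T$ only grows. The step can therefore be implemented with a heap. It is performed at most twice per block and rank, so each rank takes $O(m\log m)$ time. □

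In particular, the ratio is constant whenever the number of distinct rates is bounded. We have not tried to optimize the constants.

## 4. Total completion time and other norms of the machine costs

### 4.1. The case of large $q$

Let $\log(4D+4)\le q<\infty$. The $\ell_q$-norm of a vector with at most $D$ entries is then at most twice its largest entry, so weights can again control $\Lambda_K$. We control $\Gamma_K$ by one additional weight $w_0$, where the index $0$ is kept distinct from the class indices.

**Heuristic RB2**

Run RB1 with $d+1$ weights in each block and with the following changes.

- In (a), $\tau$ is the $\ell_q$-norm of the charges of the sorted matching.
- In (c), with sums over the jobs of $K$ in the current rank, all $d+1$ weights are updated using
$$x_0=\sum_j(z_j/T)^q,\qquad x_g=m_g^{1/q-1}\sum_{j\text{ in class }g}z_j/T.$$
- In (b), choose an assignment of these jobs to the classes of $K$ that minimizes $\langle w,x\rangle$, with no bound on the charges. This is a linear assignment problem.
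- In (d), the threshold for the sum of all the weights is $2d+2$.

**Theorem 3.** *For $\log(4D+4)\le q<\infty$, heuristic RB2 has ratio at most $192\log(2D+2)+96$ for $MC_q$.*

**Proof.** Fix a block $K$. Hölder's inequality gives $x_g\le x_0^{1/q}$ for every assignment. When $T\ge\tau$, the sorted matching has $x_0\le1$, and hence all its coordinates are at most 1. By Lemma 4, the first rank after a reset passes the test in (d). So the weights sum to at most $2d+2$ throughout each phase.

The rearrangement inequality gives $\tau\le T_K$. Suppose that $T\ge T_K$. For the assignment defining $T_K$, the sum of $x_0$ over all ranks is $(\Gamma_K/T)^q\le1$, and the sum of $x_g$ is $m_g^{1/q}L_g/T\le1$. By Lemma 4, $T$ no longer changes. As before, the estimates of all phases sum to at most $4T_K$.

Within a phase, $1+\frac12\sum_rx_0^r\le w_0\le2d+2$. Hence $\sum_rx_0^r\le4d+2\le2^q$. The charges of the phase therefore have $\ell_q$-norm at most $2T$, and every $x_g^r$ is at most 2. Since $1+x/2\ge2^{x/2}$ on $[0,2]$, we obtain $\sum_rx_g^r\le2\log(2d+2)$.

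Summing over the phases and using $d^{1/q}\le2$ gives
$$\Gamma_K\le8T_K,\qquad\Lambda_K\le16T_K\log(2D+2).$$
Lemma 1 and (2) complete the proof. □

### 4.2. The case of small $q$

For small $q$, the known greedy algorithm for unrelated machines suffices (Awerbuch et al., 1995; Caragiannis, 2008). We include its analysis to confirm that it applies to ranks.

**Heuristic RB3**

For $r=1,\dots,k$, solve an assignment problem to match $R_r$ to the machines so that the resulting value of $\sum_iZ_i^q$ is smallest.

**Theorem 4.** *For $1\le q<\infty$, heuristic RB3 has ratio at most $1/(2^{1/q}-1)\le q/\ln2$ for $MC_q$.*

**Proof.** Let $Z^r$ and $S^r$ be the machine cost vectors of RB3 and of an optimal rank schedule after rank $r$. By the greedy choice, and then by convexity in each coordinate,
$$\|Z^r\|_q^q-\|Z^{r-1}\|_q^q\le\|Z^{r-1}+S^r-S^{r-1}\|_q^q-\|Z^{r-1}\|_q^q\le\|Z^k+S^r\|_q^q-\|Z^k+S^{r-1}\|_q^q.$$
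Summing over $r$ gives $2\|Z^k\|_q^q\le\|Z^k+S^k\|_q^q$. Hence $2^{1/q}\|Z^k\|_q\le\|Z^k\|_q+\|S^k\|_q$. □

## 5. A lower bound for all rank-by-rank algorithms

We use groups of machines of increasing size and rate. A costly job must avoid the groups of high rate. A rank with many costly jobs must mostly avoid the groups of low rate, because these groups have too few machines. Together, the two effects confine the cost of a rank to an interval of groups, which the adversary repeatedly halves.

**Theorem 5.** *Let $\ell\ge2$ be an integer, let $\ell\le q\le\infty$, and let $m\ge\ell^{\,4\cdot2^\ell}$. There are rates for which every randomized rank-by-rank algorithm has ratio at least $2^{-\ell/q}(\ell/2-1)$ for $MC_q$, even with distinct processing times.*

**Proof.** Put $N=2^\ell$, $b=\ell^4$ and $\theta=1-1/q\ge1/2$. For $g=0,\dots,N-1$, *group* $g$ has $b^g$ machines of rate $b^{g\theta}$. This uses fewer than $b^N\le m$ machines. The remaining machines have rate $b^{N\theta}$.

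*The instance.* For an interval of groups $I=\{f,\dots,h\}$, a *batch for $I$* consists of $b^{h-f}$ ranks. Each of these ranks has $b^f$ jobs of cost $b^{-h}$, and its other jobs have cost zero. The total cost of a batch is 1.

Let $I_0=\{0,\dots,N-1\}$. In stage $s=0,\dots,\ell-1$ we present $|I_s|/2$ batches for $I_s$. We then let $I_{s+1}$ be the lower or the upper half of $I_s$, each with probability $1/2$. The number of ranks does not depend on these choices, so we can take $p_j=j$ in the order of presentation.

*The optimum.* Any group $g\in I$ can take all the positive jobs of a batch for $I$. We deal them out cyclically, rank after rank. Since $b^f\le b^g$, the jobs of one rank go to different machines. Each machine of the group then has cost $b^{g\theta}b^{-g}=b^{-g/q}$, so the costs in the group have $\ell_q$-norm 1.

Give one batch of stage $s$ to each group of $I_s\setminus I_{s+1}$, and fill the vacancies with the zero jobs. No group is used twice. Hence
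$$MC_q^*\le N^{1/q}=2^{\ell/q}.$$

*The algorithm.* Fix a deterministic algorithm. We make three observations.

(i) If group $g$ receives jobs of total cost $Y$, then by convexity $MC_q\ge b^{g/q}\,b^{g\theta}\,Y/b^g=Y$.

(ii) Let $I_s=\{f,\dots,h\}$. The groups below $f$ have fewer than $b^f/(b-1)$ machines in total. They therefore receive at most a fraction $1/(b-1)$ of the cost of stage $s$.

(iii) Say that a positive job $j$ of stage $s$ *escapes* if it goes to a machine beyond group $h$. It then adds at least $b^{(h+1)\theta-h}=b^\theta c_j^{1/q}$ to the cost of that machine. Let $U_s$ be the total cost of the jobs that escape in stage $s$, and let $U=\sum_sU_s$. If $U\ge1$, then $MC_q\ge b^\theta U^{1/q}\ge\ell^2$.

Let $\gamma$ be the single group in $I_\ell$, and let $Y$ be the total cost of the jobs that it receives. Given $I_0,\dots,I_s$, the assignment of stage $s$ is determined and $\gamma$ is uniform in $I_s$. By (ii), the conditional expectation of the cost that $\gamma$ receives in stage $s$ is at least
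$$\frac12\Big(1-\frac1{b-1}\Big)-\frac{U_s}{|I_s|}.$$
With $\Delta=\sum_sU_s/|I_s|$, it follows that
$$\mathbb E[Y+\Delta]\ge\frac\ell2-\frac{\ell}{2(\ell^4-1)}\ge\frac\ell2-\frac1{15}.$$

There are two cases. If $U<1$, then $\Delta\le U/2<1/2$. If $U\ge1$, then $\Delta\le\ell/2\le MC_q/(2\ell)$ by (iii). In both cases, (i) gives
$$Y+\Delta\le\Big(1+\frac1{2\ell}\Big)MC_q+\frac12.$$
Therefore
$$\Big(1+\frac1{2\ell}\Big)\mathbb E[MC_q]\ge\frac\ell2-\frac{17}{30}\ge\Big(1+\frac1{2\ell}\Big)\Big(\frac\ell2-1\Big).$$

Thus $\mathbb E[MC_q]\ge\ell/2-1$ for every deterministic algorithm. By averaging, every randomized algorithm has expected cost at least $\ell/2-1$ on one of these instances. □

**Corollary 1.** *For $m\ge4$ and $1\le q\le\infty$, the best ratio of a rank-by-rank algorithm for $MC_q$ with multiplicative costs is $\Theta(\min\{q,\log\log m\})$, with absolute constants. This holds for deterministic and for randomized algorithms. For $MMC$, the best ratio is at least $(\frac12-o(1))\log\log m$.*

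**Proof.** The upper bound follows from Theorems 2–4. For the lower bound, let $\ell_0$ be the largest integer with $4\cdot2^{\ell_0}\log\ell_0\le\log m$. Then $\ell_0=(1-o(1))\log\log m$. Apply Theorem 5 with $\ell=\lfloor\min\{q,\ell_0\}\rfloor$, so that $2^{-\ell/q}\ge1/2$. When $\ell$ is bounded, use instead the fact that every ratio is at least 1. □

The construction has $2^\ell+1$ distinct rates, and $\log\log a_m=O(\ell)$. Hence the dependence of Theorem 2 on the number of distinct rates and on $a_m$ is also best possible up to a constant factor. Moreover, inserting zero-cost ranks between the stages shows that Theorem 5 remains true for algorithms that see any fixed number of ranks ahead.

## 6. Conclusions

For multiplicative assignment costs, we have determined up to a constant factor how much is lost by assigning the ranks one at a time. Table 1 compares the results with earlier bounds. In its last row, the upper bound follows from the proof of Theorem 4 with $q=\log m$, which does not use the form of the costs. The lower bound in that row is the one of Azar et al. (1995), with one positive job per rank.

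**Table 1.** Ratios of rank-by-rank algorithms against the best rank schedule.

| $c_{ij}$ | Objective | From earlier work | This paper |
|---|---|---|---|
| $c_j$ | $MMC$ | $2-1/m$ (H1) | |
| $a_i\times c_j$ | $MMC$, heuristic H3 | $\Omega(\log m)$ | at least $m$ |
| $a_i\times c_j$ | $MMC$ | $O(\log m)$ | $\Theta(\log\log m)$, in $O(n\log n)$ time |
| $a_i\times c_j$ | $MC_q$ | $O(\min\{q,\log m\})$ | $\Theta(\min\{q,\log\log m\})$ |
| arbitrary | $MMC$ | $\Theta(\log m)$ | |

Several questions remain. We do not know the leading constant for $MMC$. For $c_{ij}=c_j$ and large $m$, we do not know whether a rank-by-rank algorithm can improve on H1. Finally, our lower bound presents the ranks in a particular order. A better ratio may be possible when they arrive in random order, as they would if costs were drawn independently of the processing times.

## Appendix A. Ties between ranks

Suppose that ties between ranks are allowed and that the benchmark is the lexicographic optimum. We show that no bounded ratio is possible, even for two machines. This holds even if the algorithm may choose the ranks as it goes and sees the cost of every job that could belong to the current rank.

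Let $b\ge3$, $a_1=1$ and $a_2=b^2$. There are six jobs, with processing times $1,2,2,3,3,4$ and costs $0,1,1,0,b,c_6$. In a schedule with minimum $\sum C_j$, the second rank contains one of jobs 2, 3 and one of jobs 4, 5. The third rank contains the other one of jobs 4, 5 together with job 6. The algorithm must assign the second rank without knowing $c_6$.

*Case 1: the second job of machine 2 is not job 4.* Then $MMC\ge b^2$. Let $c_6=0$. Giving jobs 1, 4, 6 to machine 2 minimizes $\sum C_j$ and has $MMC=b+2$.

*Case 2: the second job of machine 2 is job 4.* Let $c_6=b$. Machine 2 must also take job 5 or job 6, so $MMC\ge b^3$. Giving jobs 1, 3, 4 to machine 2 minimizes $\sum C_j$ and has $MMC=b^2$.

The ratio is thus at least $b^2/(b+2)$, which is unbounded. For a randomized algorithm, one of the two cases has probability at least $1/2$, and half of this bound remains.

## References

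Aspnes, J., Azar, Y., Fiat, A., Plotkin, S., & Waarts, O. (1997). On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM, 44*(3), 486–504.

Awerbuch, B., Azar, Y., Grove, E. F., Kao, M.-Y., Krishnan, P., & Vitter, J. S. (1995). Load balancing in the $L_p$ norm. In *Proceedings of FOCS 1995* (pp. 383–391).

Azar, Y., Naor, J., & Rom, R. (1995). The competitiveness of on-line assignments. *Journal of Algorithms, 18*(2), 221–237.

Berman, P., Charikar, M., & Karpinski, M. (2000). On-line load balancing for related machines. *Journal of Algorithms, 35*(1), 108–121.

Caragiannis, I. (2008). Better bounds for online load balancing on unrelated machines. In *Proceedings of SODA 2008* (pp. 972–981).

Das, S., & Wiese, A. (2017). On minimizing the makespan when some jobs cannot be assigned on the same machine. In *Proceedings of ESA 2017*, LIPIcs 87 (pp. 31:1–31:14).

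Eck, B. T., & Pinedo, M. (1993). On the minimization of the makespan subject to flowtime optimality. *Operations Research, 41*(4), 797–801.

Grage, K., Jansen, K., & Klein, K.-M. (2019). An EPTAS for machine scheduling with bag-constraints. In *Proceedings of SPAA 2019*. arXiv:1810.07510.

Im, S., Kell, N., Panigrahi, D., & Shadloo, M. (2018). Online load balancing on related machines. In *Proceedings of STOC 2018*. arXiv:1709.10455.

Lee, K., Leung, J. Y-T., Jia, Z., Li, W., Pinedo, M. L., & Lin, B. M. T. (2014). Fast approximation algorithms for bi-criteria scheduling with machine assignment costs. *European Journal of Operational Research, 238*(1), 54–64.

Leung, J. Y-T., Lee, K., & Pinedo, M. L. (2012). Bi-criteria scheduling with machine assignment costs. *International Journal of Production Economics, 139*(1), 321–329.

Li, W. (2026a). Approximation algorithms for identical parallel machine scheduling with assignment costs. arXiv:2610.33666.

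Li, W. (2026b). Approximation schemes for bi-criteria scheduling on identical parallel machines with additive assignment costs. arXiv:2612.24013.

*Online load balancing under symmetric norms* (2026). Preprint, arXiv:2612.37579.

Shmoys, D. B., & Tardos, É. (1993). An approximation algorithm for the generalized assignment problem. *Mathematical Programming, 62*, 461–474.
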